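# Label Sensitivity of Subspace Similarity in Federated Parameter Propagation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated parameter propagation (FEDORA; Wu et al., KDD 2023) decides which clients share parameters through a similarity in $[0,p]$, the sum of the cosines of the principal angles between their top-$p$ data subspaces. The $c$ label coordinates are appended to the features so that this similarity responds to differences in labels. We determine how strong the response can be when the labels, including their scale, are arbitrary.

For $c\le p$ and every feature second-moment matrix whose $p$-th eigenvalue is simple and positive, the largest drop in similarity that labels can cause is $c(m+1)$, up to absolute constants. Here $m$ counts the scales of distance from the $p$-th eigenvalue at which the spectrum has $c$ eigenvalues on *both* sides. No lower bound on the eigengap is needed. For power-law spectra in dimension at least $2p$, with $p/c\to\infty$, we also characterize all limiting distributions of the principal angles: they are exactly the measures whose Green potential is at most one. The largest drop is then $(C_*+o(1))\,c\log(p/c)$ with $C_*\approx0.169$. Among clients that share such features, the propagation weights therefore approach uniform weights, whatever the labels are.

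## KEYWORDS

federated learning, client similarity, principal angles, low-rank perturbation

## 1 INTRODUCTION

Personalized federated learning trains one model per client while letting related clients help each other. In FEDORA, Wu et al. [15] measure relatedness once, before training. Each client concatenates its features and labels, computes a truncated SVD, and uploads the leading $p$ singular vectors. The server then propagates parameters in proportion to the sum of the cosines of the principal angles between these subspaces. Their generalization bound [15, Theorem 4.4] rewards weights that concentrate on clients with a similar joint distribution of features and labels.

A simple example shows the difficulty. Let two clients have the same features and scalar labels $y$ and $-y$. Their subspaces are mirror images in a hyperplane, so they share $p-1$ dimensions. The tasks are opposite, yet the similarity is at least $p-1$ out of $p$. Other changes of labels are not reflections, and rescaling can make them arbitrarily large, so they might have a much greater effect.

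This leads to two questions. *Q1: For given features, how much can labels lower the similarity? Q2: Which patterns of principal angles can labels produce?* We answer Q1 up to absolute constants for every spectrum with a simple positive $p$-th eigenvalue, when $c\le p$. We answer Q2 exactly, in the limit, for power-law spectra.

The closest earlier tool is the singular value bound of Beckermann and Townsend [4]. Applied with enclosing intervals, it bounds the drop by a multiple of $c\log(2/\gamma)$, where $\gamma$ is a relative eigengap. Our results go further in two ways. First, the eigengap does not determine the answer: two spectra with the same gap can allow drops of order $1$ and of order $p$. Second, the principal angles satisfy a joint constraint that bounds on individual angles miss, and for power-law spectra this constraint is also sufficient in the limit.

We make three contributions.

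- We give matching upper and lower bounds on the effect of labels for each feature spectrum separately (Theorem 4.1).
- For power-law features, we identify all attainable limiting angle distributions (Theorem 4.5). This yields the sharp constant for FEDORA's similarity (Corollary 4.6).
- For clients with a common feature second moment, we bound how far the propagation weights can be from uniform. A weaker bound covers the value $p=1$ used in the experiments of [15] (Proposition 4.7).

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 states the results, Section 5 works through examples, and Section 6 concludes. Proofs are in the appendix.

## 2 RELATED WORK

### 2.1 Subspace Similarity in Federated Learning

Vahidian et al. [13] cluster clients by the principal angles between their data subspaces. Wu et al. [15] append the labels and turn the angles into propagation weights. Later spectral methods rely on features in order to tolerate noisy labels [1], or decompose each class separately [9]. Our results concern the concatenation in [15] and do not apply to class-wise decompositions.

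### 2.2 Low-Rank Perturbation of Eigenspaces

The Davis–Kahan theorem [7] and its refinements [6] control principal angles by the size of a perturbation relative to a gap. They give no information once the labels are large. Bounds depending on the rank of the perturbation follow from rational approximation [3, 4]. Beckermann and Townsend [4] note that sharp bounds should depend on the discrete spectra rather than on enclosing intervals, and leave this outside their scope. The local estimate (5) below is an elementary case of their method.

Logarithmic growth of the distance between spectral projections is known as Anderson's orthogonality catastrophe [2]. Frank and Pushnitski [8] find the corresponding spectral density for a fixed perturbation of an operator with continuous spectrum. We instead fix the features and range over all labels. Band spectra and elliptic functions, which appear in our extremal distribution, also arise for periodic Hankel operators [11].

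The proofs borrow the inverse eigenvalue construction for arrowhead matrices [5], the Cauchy matrices of balanced realizations [10], the equilibrium method of potential theory [12], and Welch's averaging argument [14].

## 3 PRELIMINARIES

### 3.1 Notation

A client has features $x\in\mathbb R^d$ and labels $y\in\mathbb R^c$, with $c\ge1$. The empirical or population second moment of $(x,y)$ is
$$M=\begin{pmatrix}\Sigma&B\\B^T&C\end{pmatrix}\succeq0 .$$
We call any such $M$ a *labelling* of $\Sigma$. Every labelling is the second moment of a Gaussian distribution. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d$, counted with multiplicity. Throughout, $p\le d$ and $\lambda_p>0$. Cauchy's interlacing theorem gives
$$\lambda_i(M)\ge\lambda_i\ge\lambda_{i+c}(M).\tag{1}$$

Let $P(M)$ be the projector onto the leading $p$ eigenvectors of $M$, with ties broken arbitrarily. Its range is the subspace that a FEDORA client uploads. Let $\zeta_1,\dots,\zeta_p$ be the principal angles between the ranges of $P=P(M)$ and $P'=P(M')$. Their nonzero sines are the nonzero singular values of $P(I-P')$. With $\|\cdot\|_*$ the nuclear norm,
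$$w(M,M'):=\sum_i\cos\zeta_i=\|PP'\|_*,\qquad \sum_i\sin\zeta_i=\tfrac12\|P-P'\|_*.\tag{2}$$

For $K$ clients, put $w_{kk'}=w(M_k,M_{k'})$ and $W=(w_{kk'})$, and let $D$ be diagonal with $D_{kk}=\sum_{k'}w_{kk'}$. If the rows of $\Theta$ are the client parameters $\theta_k$, the server update [15, Eq. (6)] is
$$\hat\Theta=(1-\kappa)(I-\kappa D^{-1}W)^{-1}\Theta,\qquad0<\kappa<1 .$$

### 3.2 Problem Definition

**Definition 3.1 (Label Sensitivity).** The label sensitivity of $\Sigma$ is
$$\Delta=\Delta(\Sigma,p,c)=\sup\{p-w(M,M'): M,M'\text{ are labellings of }\Sigma\}.$$

**Definition 3.2 (Two-Sided Scales).** Let $\rho_0=0$. Given $\rho_{t-1}$, let $\rho_t$ be the least $\rho\ge2\rho_{t-1}$ such that each of
$$(\lambda_p+\rho_{t-1},\,\lambda_p+\rho]\quad\text{and}\quad[\lambda_p-\rho,\,\lambda_p-\rho_{t-1})$$
contains at least $c$ eigenvalues of $\Sigma$. Stop if there is no such $\rho$. These two intervals, with $\rho=\rho_t$, form *scale* $t$. The number of scales is $m=m(\Sigma,p,c)$.

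The last scale contains a nonnegative eigenvalue below $\lambda_p-\rho_{m-1}$, so $\rho_{m-1}<\lambda_p$. Also $\rho_1\ge\lambda_p-\lambda_{p+c}$. Hence, when $p+c\le d$,
$$m\le2+\log_2(1/\gamma),\qquad\gamma=1-\lambda_{p+c}/\lambda_p.\tag{3}$$

### 3.3 Challenges

Two labellings differ by a matrix of rank at most $2c$, but its norm is unbounded, and the labels may close the eigengap. Low rank alone is not enough, since one label coordinate can rotate a constant fraction of all $p$ directions (Section 5.2). A matching construction must also use the given eigenvalues of $\Sigma$ and keep $M$ positive semidefinite.

## 4 LABEL SENSITIVITY OF THE SIMILARITY

### 4.1 Arbitrary Features

**Theorem 4.1.** *Let $c\le p$, and let $\lambda_p$ be a simple positive eigenvalue of $\Sigma$. Then*
$$\frac{c\,(m+1)}{50}\le\Delta(\Sigma,p,c)\le24\,c\,(m+1).$$
*Moreover, $\|P(M)-P(\Sigma\oplus0)\|_*\le24\,c\,(m+1)$ for every labelling $M$.*

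A label coordinate can mix a direction above $\lambda_p$ with one below it. The theorem says that it can do so about once per scale, and only at scales where both sides have directions available. We have not optimized the constants.

By (2) and the triangle inequality, the last assertion also covers clients with different features, including finite samples.

**Corollary 4.2.** *Let $\Sigma$ and $\Sigma'$ satisfy the hypotheses of Theorem 4.1, with $m$ and $m'$ scales. For any labellings $M$ of $\Sigma$ and $M'$ of $\Sigma'$, deleting the labels changes $w(M,M')$ by at most $24\,c\,(m+m'+2)$.*

### 4.2 A Joint Constraint on the Angles

To answer Q2, we use the Green kernel of the right half-plane,
$$G(z,s)=\log\left|\frac{z+s}{z-s}\right|,\qquad U^\mu(z)=\int G(z,s)\,d\mu(s).$$
The kernel is nonnegative when $\operatorname{Re}z>0$ and $s\ge0$. The first lemma limits how closely singular values can crowd together.

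**Lemma 4.3.** *Let $\Lambda,\Lambda'$ be real symmetric with spectra in $[g,1]$, where $g>0$. Let $X$ be real with $\|X\|\le1$ and $\operatorname{rank}(\Lambda X+X\Lambda')\le r$. For every $z\in\mathbb C$ at distance $\delta>0$ from $[0,1]$,*
$$\sum_iG(z,\sigma_i(X))\le\frac r2\log\frac1g+r\log\Big(1+\frac2\delta\Big).$$

The second lemma realizes any list of distinct sines, with a gap governed by the same kernel.

**Lemma 4.4.** *Let $0<\sigma_1<\dots<\sigma_n\le1-\eta$ with $\eta>0$, and put $Q=\sum_i\exp\sum_{j\ne i}G(\sigma_i,\sigma_j)$. There are symmetric $2n\times2n$ matrices $A_0$ and $A_1=A_0+vv^T$ such that:*

- *each has $n$ positive and $n$ negative eigenvalues, with absolute values in $[\eta/(2Q),Q]$;*
- *the principal angles between their negative eigenspaces have sines $\sigma_1,\dots,\sigma_n$.*

### 4.3 Power-Law Features

**Assumption 1 (Power Law).** *The eigenvalues of $\Sigma$ are $\lambda_i=i^{-a}$ for a fixed $a>0$. The triple $(c,p,d)$ runs through a sequence with $d\ge2p$ and $L:=\log(p/c)\to\infty$.*

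The *angle profile* of two labellings is the measure $\frac1{cL}\sum_i\delta_{\sin\zeta_i}$, restricted to $(0,1]$. Convergence of profiles means convergence of the integrals of all continuous functions on $[0,1]$ that vanish near $0$. Let $\mathcal M$ be the set of nonnegative measures $\mu$ on $(0,1]$ with $U^\mu(z)\le1$ for every $z>0$.

**Theorem 4.5.** *Under Assumption 1, every subsequential limit of angle profiles belongs to $\mathcal M$. Conversely, every $\mu\in\mathcal M$ is the limit of the angle profiles of some pairs of labellings along the given sequence.*

Questions about sums over principal angles thus become linear programs over $\mathcal M$. We solve the one for FEDORA. Write $\mathsf K(b)=\int_0^1[(1-u^2)(1-b^2u^2)]^{-1/2}du$ and $\bar b=\sqrt{1-b^2}$.

**Corollary 4.6.** *Under Assumption 1, $\Delta=(C_*+o(1))\,c\log(p/c)$, where*
$$C_*=\max_{0<b<1}\frac{\mathsf K(\bar b)-\operatorname{artanh}\bar b}{\pi\,\mathsf K(b)}.$$

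Numerically, $C_*\approx0.169$, attained near $b=0.81$.

### 4.4 Discussion

We now return to the propagation weights.

**Proposition 4.7.** *Let $M_1,\dots,M_K$ be labellings of the same $\Sigma$.*

*(a) Put $\varepsilon=\Delta/p$ and $\bar\theta=\frac1K\sum_k\theta_k$. For all $k,k'$,*
$$\frac{w_{kk'}}{D_{kk}}\ge\frac{1-\varepsilon}K,\qquad\|\hat\theta_k-(1-\kappa)\theta_k-\kappa\bar\theta\|\le\kappa\varepsilon\max_{i,j}\|\theta_i-\theta_j\|.$$

*(b) Put $h=c+\#\{i:\lambda_i>\lambda_p/2\}$. For every $p$, including $p=1$, at least half of the clients $k$ satisfy $w_{kk'}/D_{kk}\le8h/(pK)$ for all $k'$.*

The heterogeneity term in [15, Theorem 4.4] averages nonnegative distances between clients with the weights $w_{kk'}/D_{kk}$. By (a), it is at least $1-\varepsilon$ times its value under uniform weights. Under Assumption 1, $\varepsilon\to0$, and the server update approaches an interpolation with the plain average. Rescaling the labels cannot prevent this.

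Part (a) is informative only when $p$ is large compared with $c(m+1)$. Part (b) covers small $p$. For power-law features, it bounds the weights of at least half of the clients by $8(c/p+2^{1/a})/K$. For fixed $c$, those clients put vanishing weight on any group of $o(K)$ peers.

These statements concern the weights and the bound built from them. They are not lower bounds on test error, which also depends on FEDORA's selective regularization.

## 5 EXAMPLES

### 5.1 Regular Spectra

For $\lambda_i=2^{-i}$ and $c\le p\le d-c$, inequality (3) gives $m\le3$, so $\Delta=\Theta(c)$.

For $\lambda_i=i^{-a}$ and $c\le p\le d/2$, Appendix A.2 shows that
$$\Delta=\Theta_a\big(c\log(ep/c)\big).\tag{4}$$
A constant relative drop in similarity therefore requires $c=\Omega(p)$ label coordinates.

The explicit estimate of [4, Theorem 2.1 and Section 4.2], applied as in Appendix A.5, bounds the limiting profile mass of $[s,1]$ by $2\pi^{-2}\log(4/s)$. Integrating this bound gives the constant $2(1+\log2)/\pi^2\approx0.343$, about twice the true value $C_*$.

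### 5.2 Equal Gaps, Different Sensitivities

Take $c=1$, $d=4\ell+1$ and $p=2\ell+1$. Let the eigenvalues be $1$ and $1+e_j2^{\,j-4\ell-1}$ for $1\le j\le4\ell$, where $e_1=-1$ and half of the signs $e_j$ are positive. Then $\lambda_p=1$ and $\gamma=2^{-4\ell}$, so the gap bound is of order $p$. Each scale must contain a sign change between consecutive values of $j$. Theorem 4.1 gives:

| Signs $e_1,\dots,e_{4\ell}$ | Scales | $\Delta$ |
|---|---|---|
| four runs of length $\ell$ | $m\le3$ | $\Theta(1)$ |
| alternating | $m=2\ell$ | $\Theta(p)$ |

The two spectra have the same gap and the same set of distances from $\lambda_p$.

## 6 CONCLUSION

When $c\le p$ and the $p$-th feature eigenvalue is simple and positive, the two-sided scales of the spectrum determine, up to constants, how much labels can affect FEDORA's similarity. For power-law features with $p/c\to\infty$, one potential inequality describes all limiting angle distributions, and the relative effect of labels vanishes. In that regime, separating clients by their labels requires a different summary or a different function of the angles.

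## REFERENCES

[1] A. Ali and A. Arafa. 2026. FB-NLL: A feature-based approach to tackle noisy labels in personalized federated learning. arXiv:2604.19729.

[2] P. W. Anderson. 1967. Infrared catastrophe in Fermi gases with local scattering potentials. *Phys. Rev. Lett.* 18.

[3] B. Beckermann, A. Cortinovis, D. Kressner, and M. Schweitzer. 2021. Low-rank updates of matrix functions II: Rational Krylov methods. *SIAM J. Numer. Anal.* 59. arXiv:2008.11501.

[4] B. Beckermann and A. Townsend. 2017. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38. arXiv:1609.09494.

[5] D. Boley and G. H. Golub. 1987. A survey of matrix inverse eigenvalue problems. *Inverse Problems* 3.

[6] T. T. Cai and A. Zhang. 2018. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46.

[7] C. Davis and W. M. Kahan. 1970. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7.

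[8] R. L. Frank and A. Pushnitski. 2015. The spectral density of a product of spectral projections. *J. Funct. Anal.* 268.

[9] S. Gholami, A. Ali, T. Haghighi, A. Arafa, and M. N. Alam. 2026. FedSIR: Spectral client identification and relabeling for federated learning with noisy labels. arXiv:2604.20825.

[10] R. Ober. 1987. Balanced realizations: Canonical form, parametrization, model reduction. *Int. J. Control* 46.

[11] A. Pushnitski and A. Sobolev. 2023. Hankel operators with band spectra and elliptic functions. arXiv:2307.09242.

[12] E. B. Saff and V. Totik. 1997. *Logarithmic Potentials with External Fields.* Springer.

[13] S. Vahidian et al. 2023. Efficient distribution similarity identification in clustered federated learning via principal angles between client data subspaces. In *AAAI*.

[14] L. R. Welch. 1974. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory* 20.

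[15] J. Wu, W. Bao, E. Ainsworth, and J. He. 2023. Personalized federated learning with parameter propagation. In *KDD*.

## A APPENDIX

### A.1 Proof of Theorem 4.1

Put $\tau=\lambda_p$, $P=P(M)$ and $P_0=P(\Sigma\oplus0)$.

**Upper bound.** Let $E(\cdot)$ and $F(\cdot)$ be the spectral projectors of $A=(\Sigma\oplus0)-\tau I$ and $A'=M-\tau I$. For sets $J\subset(0,\infty)$ and $J'\subset(-\infty,0)$, put $X=E(J)F(J')$. Then
$$AX-XA'=E(J)(A-A')F(J').$$
This has rank at most $c$, because the range of $E(J)$ lies in the feature coordinates and the feature rows of $A-A'$ are $-(0\ \ B)$.

We claim that, for every $s>0$,
$$\|X\|_*\le2c\quad\text{if } J\subset[s,\infty),\ J'\subset[-2s,0),\quad\text{or if } J\subset(0,2s],\ J'\subset(-\infty,-s].\tag{5}$$
In the first case, let $T_1$ be the inverse of $A+s$ on the range of $E(J)$, and let $T_2=F(J')(A'+s)$. Then $\|T_1\|\|T_2\|\le1/2$ and $\operatorname{rank}(X-T_1XT_2)\le c$. Telescoping gives $\operatorname{rank}(X-T_1^jXT_2^j)\le jc$. Hence $\sigma_{jc+1}(X)\le2^{-j}$ for all $j\ge0$, which proves the claim. The second case is symmetric, using $A-s$ and the inverse of $A'-s$.

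Partition $(0,\infty)$ into $2m+1$ intervals, some possibly empty:
$$(\rho_{t-1},\rho_t/2],\quad(\rho_t/2,\rho_t]\quad(1\le t\le m),\qquad(\rho_m,\infty).$$
Each of these intervals $J$ satisfies $\|E(J)F(-J)\|_*\le2c$. For $(\rho_t/2,\rho_t]$ this is (5). For the others, the minimality of $\rho_t$ or the stopping rule shows that $\tau+J$ or $\tau-J$ contains fewer than $c$ eigenvalues of $\Sigma$. In the first event $\operatorname{rank}E(J)<c$. In the second, $\operatorname{rank}F(-J)<2c$ by (1).

Let $s_J$ be the left endpoint of $J$. Then
$$E((0,\infty))F((-\infty,0))=\sum_JE(J)F(-J)+\sum_{J:\,s_J>0}\Big[E(J)F([-s_J,0))+E((0,s_J])F(-J)\Big].$$
By (5), its nuclear norm is at most $2c(2m+1)+8cm$.

Since $\tau$ is simple, $P_0-E((0,\infty))$ is a projector of rank one. By (1), $I-P-F((-\infty,0))$ is a projector of rank at most $c$. Therefore
$$\tfrac12\|P-P_0\|_*=\|P_0(I-P)\|_*\le12cm+3c+1\le12c(m+1).$$
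Finally, $p-w\le\sum_i\sin\zeta_i=\frac12\|P-P'\|_*$. The triangle inequality through $P_0$ gives $\Delta\le24c(m+1)$.

**Lower bound.** The leading subspace of $\Sigma\oplus2\lambda_1I_c$ contains all $c$ label directions, which are orthogonal to the range of $P_0$. Thus $\Delta\ge c$, which suffices when $m\le49$.

Let $m\ge50$ and $n=2\lfloor m/10\rfloor$. For $1\le t\le n$, choose an eigenvalue $\tau+x_t$ from scale $5t-4$, with $x_t>0$ for odd $t$ and $x_t<0$ for even $t$. Then $|x_{t+1}|\ge16|x_t|$ and $|x_n|\le\rho_{m-1}<\tau$. Pick $z_0\in(-\tau,x_n)$ and set
$$\psi(z)=\prod_t(z-x_t),\qquad\chi(z)=(z-z_0)\prod_t(z+x_t).$$
The signs of the $x_t$ alternate and their magnitudes increase, so the roots of $\psi$ strictly interlace those of $\chi$. Hence, for some real $\omega$,
$$\frac{\chi(z)}{\psi(z)}=z-\omega-\sum_t\frac{b_t^2}{z-x_t},\qquad b_t^2=-\frac{\chi(x_t)}{\psi'(x_t)}>0 .$$
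The matrix $Z=\begin{pmatrix}\operatorname{diag}(x_t)&b\\b^T&\omega\end{pmatrix}$ has characteristic polynomial $\chi$. So $\tau I+Z\succ0$ is a labelling of the chosen $n$ feature directions, with one label coordinate.

At a root $z$ of $\chi$, an eigenvector of $Z$ is $\big((b_t/(z-x_t))_t,1\big)$, with squared norm $\chi'(z)/\psi(z)$. Take $t$ odd and $z=-x_t$. The squared $t$-th coordinate of the unit eigenvector is
$$\frac{b_t^2\,\psi(-x_t)}{4x_t^2\,\chi'(-x_t)}=\frac{|z_0|+x_t}{|z_0|-x_t}\prod_{j\ne t}\Big(\frac{x_t+x_j}{x_t-x_j}\Big)^2\ge\Big(\frac{15}{17}\Big)^4>\frac12 .$$
For the first inequality, let $j$ move away from $t$ in either direction. The terms $\log|(x_t+x_j)/(x_t-x_j)|$ alternate in sign and decrease in magnitude, and the first is negative and at least $\log(15/17)$. Each of the two sums is therefore at least $\log(15/17)$.

Every scale has $c$ eigenvalues on each side. We can thus repeat the construction on $c$ disjoint sets of eigenvectors of $\Sigma$, using one label coordinate for each. Let $M$ be the direct sum of these blocks and the remaining features.

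For odd $t$, the feature direction of $x_t$ lies in the range of $P_0$. The eigenvector above has eigenvalue $\tau-x_t<\lambda_p(M)$, so it is orthogonal to the range of $P$. Since $1-\cos\zeta\ge\frac12\sin^2\zeta$,
$$\Delta\ge\tfrac12\|(I-P)P_0\|_F^2\ge\frac{c\lfloor m/10\rfloor}4\ge\frac{c(m-9)}{40}\ge\frac{c(m+1)}{50}.\qquad\square$$

### A.2 Proof of Equation (4)

The upper bound follows from (3), since $\gamma=1-(1+c/p)^{-a}=\Theta_a(c/p)$.

For the lower bound, the mean value theorem gives a number $\delta>0$ and an integer $N\ge1$, with $N$ depending only on $a$, such that
$$j\delta\le|\lambda_{p\pm j}-\lambda_p|\le Nj\delta\qquad(1\le j\le p/2).$$
Put $j_t=(2N)^tc$. If $4j_{t-1}\le p$, the indices $j_{t-1}<j\le2j_{t-1}$ give at least $c$ eigenvalues on each side, at distances in $(j_{t-1}\delta,j_t\delta]$. By induction, $\rho_t$ exists and is at most $j_t\delta$ for all such $t$. Thus $m+1=\Omega_a(\log(ep/c))$, and Theorem 4.1 applies. $\square$

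### A.3 Proof of Lemma 4.3

Assume $X\ne0$, and let $X=U_1SU_2^T$ be a compact SVD, with $S\succ0$. Put $\Lambda_1=U_1^T\Lambda U_1$ and $\Lambda_2=U_2^T\Lambda'U_2$. Then
$$T:=\Lambda_1S+S\Lambda_2=U_1^T(\Lambda X+X\Lambda')U_2$$
has rank $q\le r$ and norm at most $2$.

Let $N$ be the unique solution of $SN+NS=T$. Adding this equation to its transpose and using uniqueness gives $N+N^T=\Lambda_1+\Lambda_2\succeq2gI$. Hence
$$\|N^{-1}\|\le1/g,\qquad\|N^{-1}TN^{-1}\|=\|N^{-1}S+SN^{-1}\|\le2/g .$$

Let $x_1\ge\dots\ge x_q$ and $y_1\ge\dots\ge y_q$ be the nonzero singular values of $N^{-1}T$ and $TN^{-1}$. All are at most $2/g$. We claim that
$$x_j\,y_{q+1-j}\le4/g.\tag{6}$$
Take a compact SVD $T=W_1T_0W_2^T$, and put $Y_1=N^{-1}W_1T_0$ and $Y_2=W_2^TN^{-1}$. Then $\sigma_j(Y_1)=x_j$, and $\sigma_i(Y_2)\ge y_i/2$ because $\|T_0\|\le2$. On a $j$-dimensional subspace of $\mathbb R^q$ we have $\|Y_1u\|\ge x_j\|u\|$. In a subspace of dimension $q+1-j$, every $u$ equals $Y_2u'$ for some $u'$ with $\|u'\|\le2\|u\|/y_{q+1-j}$. These subspaces share a nonzero vector. Thus $x_jy_{q+1-j}/2\le\|Y_1Y_2\|\le2/g$, which is (6).

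The identities $(z+S)N=N(z-S)+T$ and $N(z+S)=(z-S)N+T$ give
$$\frac{\det(z+S)}{\det(z-S)}=\det\big(I+N^{-1}T(z-S)^{-1}\big)=\det\big(I+TN^{-1}(z-S)^{-1}\big).$$
Apply Weyl's inequality $|\det(I+Y)|\le\prod_j(1+\sigma_j(Y))$ to both expressions, using $\|(z-S)^{-1}\|\le1/\delta$. By (6),
$$\left|\frac{\det(z+S)}{\det(z-S)}\right|^2\le\prod_{j=1}^q\Big(1+\frac{x_j}\delta\Big)\Big(1+\frac{y_{q+1-j}}\delta\Big)\le\Big(\frac{(1+2/\delta)^2}g\Big)^r.$$
Taking logarithms proves the lemma. $\square$

### A.4 Proof of Lemma 4.4

Put $\pi_i=\exp\sum_{j\ne i}G(\sigma_i,\sigma_j)$ and $u_i=\sqrt{2\sigma_i\pi_i}$. The Cauchy matrix $\Gamma_{ij}=u_iu_j/(\sigma_i+\sigma_j)$ is positive definite, and $\Gamma_{ii}=\pi_i$. Cauchy's formula
$$\det\Big(\frac1{\sigma_i+\sigma_j}\Big)=\prod_i\frac1{2\sigma_i}\prod_{i<j}\Big(\frac{\sigma_i-\sigma_j}{\sigma_i+\sigma_j}\Big)^2$$
gives $(\Gamma^{-1})_{ii}=2\sigma_i\pi_i^2/u_i^2=\pi_i$. Both $\Gamma$ and $\Gamma^{-1}$ have trace $Q$, so the spectrum of $\Gamma$ lies in $[1/Q,Q]$.

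Let $S$, $R$ and $\Omega$ be diagonal, with entries $\sigma_i$, $\sqrt{1-\sigma_i^2}$ and $\sqrt{(1-\sigma_i)/(1+\sigma_i)}$. Put $\tilde u=\Omega u$ and $\tilde\Gamma=\Omega\Gamma\Omega$. The spectrum of $\tilde\Gamma$ lies in $[\eta/(2Q),Q]$. Define
$$O=\begin{pmatrix}R&S\\-S&R\end{pmatrix},\qquad A_1=\Gamma\oplus(-\tilde\Gamma),\qquad A_0=O\big(\tilde\Gamma\oplus(-\Gamma)\big)O^T .$$
The matrix $O$ is orthogonal. Using $R\Omega=I-S$ and $R\Omega^{-1}=I+S$, we obtain
$$(A_1-A_0)O=\begin{pmatrix}\Gamma R-R\tilde\Gamma&\Gamma S+S\Gamma\\\tilde\Gamma S+S\tilde\Gamma&R\Gamma-\tilde\Gamma R\end{pmatrix}=\binom u{\tilde u}\binom{\tilde u}u^{T},\qquad O\binom{\tilde u}u=\binom u{\tilde u}.$$
So $A_1-A_0=vv^T$ with $v=\binom u{\tilde u}$. The negative eigenspaces have orthonormal bases $\binom0I$ and $\binom SR$. The cosines of their principal angles are therefore the diagonal entries of $R$. $\square$

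### A.5 Proof of Theorem 4.5

Rescale so that $\lambda_p=1$. A perturbation of rank $O(c)$ changes the number of singular values above any threshold by $O(c)=o(cL)$. It therefore does not affect limiting profiles.

**Necessity.** Let $F$ project onto the eigenvectors of $M'$ of index greater than $p+2c$. Then $X=PF$ differs from $P(I-P')$ by rank at most $2c$. Regard $X$ as a map from the range of $F$ to the range of $P$, and restrict $M'$ and $M$ to these spaces. By (1), their spectra lie in $[0,1-\gamma]$ and $[1,\infty)$, respectively. Also $\operatorname{rank}(MX-XM')\le\operatorname{rank}(M-M')\le2c$. Define
$$\varphi(x)=\frac{\gamma/2}{x-1+\gamma/2}+\frac\gamma4,\qquad\Lambda=\tfrac12\varphi(M),\qquad\Lambda'=-\tfrac12\varphi(M').$$
Both $\Lambda$ and $\Lambda'$ have spectra in $[\gamma/8,1]$. By the resolvent identity, $\Lambda X+X\Lambda'$ has rank at most $2c$.

Since $\log(1/\gamma)=L+O(1)$, Lemma 4.3 gives $\sum_iG(z,\sigma_i(X))\le cL+O(c)$ for each fixed nonreal $z$ with $\operatorname{Re}z>0$. The function $G(z,\cdot)$ is continuous and nonnegative, so every limit $\mu$ has $U^\mu(z)\le1$. Fatou's lemma extends this to real $z>0$.

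**Sufficiency.** Let $\mu\in\mathcal M$. It has no atoms, since its potential is finite. Also $\int s\,d\mu\le1$, since $G(2,s)\ge s$. By a diagonal argument, it suffices to attain $\mu_\eta=(1-\eta)\mu|_{[\eta,1-\eta]}$ for each fixed $\eta\in(0,1/2)$. If $\mu_\eta=0$, use $\Sigma\oplus0$ twice. Otherwise we proceed in three steps.

*Choosing the sines.* Put $\nu=\frac L2\mu_\eta$ and $n=\lfloor\nu((0,1])\rfloor=O(L)$. Let $\sigma_j$ be the least point with $\nu((0,\sigma_j])=j$. The function $G(\sigma_i,\cdot)$ increases up to $\sigma_i$ and decreases after it. Bound $G(\sigma_i,\sigma_j)$ by its $\nu$-integral over $[\sigma_j,\sigma_{j+1}]$ if $j<i$, and over $[\sigma_{j-1},\sigma_j]$ if $j>i$. This gives
$$\sum_{j\ne i}G(\sigma_i,\sigma_j)\le U^\nu(\sigma_i)\le(1-\eta)L/2 .$$
Lemma 4.4 now supplies $A_0$, $A_1$ and $v$, with $Q\le ne^{(1-\eta)L/2}$.

*Placing them in the given spectrum.* The eigenvalues of $\Sigma^{-1}$ are $(i/p)^a$. Fix $\beta_a>0$ with $[1-\beta_a,1+\beta_a]\subset[(3/4)^a,(3/2)^a]$, and put $\beta=\beta_a/Q$. Take $2c$ copies of the spectrum of $I+\beta A_0$, which makes $4cn=o(p)$ numbers. Assign to each number $x$ the unused index nearest to $px^{1/a}$. The corresponding eigenvalue of $\Sigma^{-1}$ differs from $x$ by $O(cn/p)$.

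We obtain $2c$ orthogonal invariant subspaces of $\Sigma^{-1}$, which we call blocks. In a suitable orthonormal basis of each block, $\Sigma^{-1}$ equals $I+\beta A_0$ up to an error of norm $O(cn/p)$. The spectra of $I+\beta A_0$ and $I+\beta A_1$ are at distance at least $\beta\eta/(2Q)$ from $1$. The ratio of the error to this distance is $O(n^3e^{-\eta L})\to0$.

Let $H=\Sigma^{-1}+VV^T$, with $V\in\mathbb R^{d\times c}$, be obtained by adding $\beta vv^T$ in each of the first $c$ blocks. Define $H'$ and $V'$ in the same way from the other $c$ blocks. Each block has exactly $n$ eigenvalues below $1$ and $n$ above, with or without the addition. So $H$ and $H'$ each have exactly $p$ eigenvalues that are at most $1$.

By the Davis–Kahan theorem [7], a perturbation that is $o(1)$ times the gap moves a spectral projector by $o(1)$ in norm. The sines between the two $p$-dimensional eigenspaces thus consist of $2c$ copies of $\sigma_1,\dots,\sigma_n$, up to a uniform $o(1)$ error, together with zeros. Their profile converges to $\mu_\eta$.

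*Realizing them by labels.* For $\epsilon>0$, let
$$M_\epsilon=\begin{pmatrix}\Sigma^{-1}+VV^T&\epsilon V\\\epsilon V^T&\epsilon^2I_c\end{pmatrix}^{-1},$$
and define $M'_\epsilon$ from $V'$. By the Schur complement formula, both are labellings of $\Sigma$. As $\epsilon\to0$, we have $M_\epsilon^{-1}\to H\oplus0$. The leading $(p+c)$-dimensional eigenspace of $M_\epsilon$ therefore converges to the eigenspace of $H$ above, plus the label space. The same holds for $M'_\epsilon$.

For each $(c,p,d)$, choose $\epsilon$ so small that the projector errors are $o(1)$. The common label space contributes only zero angles. Passing from $p+c$ to $p$ eigenvectors changes $P(I-P')$ by rank at most $2c$, so the limit remains $\mu_\eta$. $\square$

### A.6 Proof of Corollary 4.6

Let $f(s)=1-\sqrt{1-s^2}$, so that $p-w=\sum_if(\sin\zeta_i)$. By Theorem 4.1, (2) and (3), all profiles have uniformly bounded first moments. They therefore have convergent subsequences. Since $f(s)\le s^2$, the integrals of $f$ converge along these subsequences. Theorem 4.5 gives
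$$\frac\Delta{cL}\to\sup_{\mu\in\mathcal M}\int f\,d\mu .$$

We use the following formula. If a measure has density $\varrho(s^2)\in L^{3/2}$ on $(b,1)$, then its potential $U$ is locally absolutely continuous, $U(0)=0$, and
$$U'(s)=\text{p.v.}\int_{b^2}^1\frac{\varrho(x)\,dx}{x-s^2}.\tag{7}$$

**A feasible measure.** Let $\mu_b$ have density $\big[\pi\mathsf K(b)\sqrt{(1-s^2)(s^2-b^2)}\big]^{-1}$ on $(b,1)$. By (7), the derivative of its potential is $\big[\mathsf K(b)\sqrt{(1-s^2)(b^2-s^2)}\big]^{-1}$ on $(0,b)$, zero on $(b,1)$, and negative beyond $1$. Hence $U^{\mu_b}=1$ on $[b,1]$ and $\mu_b\in\mathcal M$. Direct integration gives
$$\int f\,d\mu_b=\frac{\mathsf K(\bar b)-\operatorname{artanh}\bar b}{\pi\mathsf K(b)}.$$

**A dual certificate.** Define
$$\Psi(t)=\frac1\pi\sqrt{\frac{t-b^2}{t-1}}\int_{b^2}^1\sqrt{\frac x{x-b^2}}\,\frac{dx}{x-t},$$
where the first square root tends to $1$ at infinity. This function is analytic off $[b^2,1]$ and vanishes at infinity. It is bounded near $b^2$ and is $O(|t-1|^{-1/2}\log(1/|t-1|))$ near $1$. Cauchy's formula therefore gives $\Psi(t)=\int_{b^2}^1\varrho(x)(x-t)^{-1}dx$, where $\varrho(x)=\pi^{-1}\operatorname{Im}\Psi(x+i0)$.

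Let $\xi$ be the signed measure with density $\varrho(s^2)$ on $(b,1)$, and put $\Phi=U^\xi-f$. Plemelj's formula gives $\operatorname{Re}\Psi(s^2+i0)=f'(s)$ for $b<s<1$. By (7), $\Phi$ is constant on $[b,1]$.

The substitution $u=\sqrt{1-b^2/x}$ turns the integral in $\Psi$ into
$$2\operatorname{artanh}\bar b+\int_0^{\bar b}\frac{2\,du}{u^2+(b^2-t)/t}.$$
With $y=\sqrt{|s^2-b^2|}/s$, it follows that
$$\varrho(s^2)=\frac{2f'(s)}{\pi^2}\big[\operatorname{artanh}(y/\bar b)-y\operatorname{artanh}\bar b\big]\qquad(b<s<1),\tag{8}$$
$$\Phi'(s)=\frac{2f'(s)}\pi\big[y\operatorname{artanh}\bar b-\arctan(y/\bar b)\big]\qquad(0<s<b).\tag{9}$$

For small $b$ we have $\operatorname{artanh}\bar b>1/\bar b$, so $\Phi(b)=\int_0^b\Phi'>0$. Since $yf'(s)\le1$ on $(0,b)$, dominated convergence shows that $\Phi(b)$ is continuous in $b$ and tends to $-1$ as $b\to1$. Choose $b$ with $\Phi(b)=0$.

The function $\arctan(y/\bar b)/y$ decreases strictly from $1/\bar b$ to $0$ as $y$ increases. By (9), $\Phi'$ is positive near $s=0$ and changes sign at most once. It must change sign, because $\Phi(0)=\Phi(b)=0$. Hence $\Phi\ge0$ on $[0,b]$ and $\operatorname{artanh}\bar b<1/\bar b$. By (8), the latter inequality gives $\xi\ge0$.

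Thus $U^\xi\ge f$ on $[0,1]$, with equality on $[b,1]$. For every $\mu\in\mathcal M$, the symmetry of $G$ gives
$$\int f\,d\mu\le\int U^\xi d\mu=\int U^\mu d\xi\le\int U^{\mu_b}d\xi=\int U^\xi d\mu_b=\int f\,d\mu_b .$$
So this $\mu_b$ is optimal, and the supremum equals $C_*$. $\square$

### A.7 Proof of Proposition 4.7

(a) Every $w_{kk'}$ lies in $[(1-\varepsilon)p,p]$, which gives the first inequality. Write $D^{-1}W=(1-\varepsilon)J+\varepsilon R$, where $J=\mathbf 1\mathbf 1^T/K$ and $R$ is row-stochastic. Put $\Theta^0=(1-\kappa)\Theta+\kappa J\Theta$ and $Z=\hat\Theta-\Theta^0$. Then
$$Z=\kappa D^{-1}WZ+\kappa\varepsilon(R-J)\Theta^0 .$$
Each row of $(R-J)\Theta^0$ has norm at most $(1-\kappa)\max_{i,j}\|\theta_i-\theta_j\|$. Taking the largest row norm and rearranging proves the second inequality.

(b) Let $\Pi$ project onto the feature eigenvectors with $\lambda_i\le\lambda_p/2$, so that $\operatorname{rank}(I-\Pi)=h$. Write $P_k=P(M_k)$. By (1), $\lambda_pP_k\preceq M_k$, and so $\|\Pi P_k\|^2=\|\Pi P_k\Pi\|\le1/2$. Hence $\operatorname{tr}((I-\Pi)P_k)\ge p/2$.

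Since $w_{kk'}\ge\operatorname{tr}(P_kP_{k'})$, the Cauchy–Schwarz inequality gives, for every set $\mathcal S$ of clients,
$$\sum_{k\in\mathcal S}D_{kk}\ge\Big\|\sum_{k\in\mathcal S}P_k\Big\|_F^2\ge\frac{|\mathcal S|^2p^2}{4h}.$$
For $\mathcal S=\{k:D_{kk}<Kp^2/(8h)\}$, this forces $|\mathcal S|<K/2$. Every other client has $w_{kk'}/D_{kk}\le p/D_{kk}\le8h/(pK)$. $\square$
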